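# A Short Convergence Proof for Decentralized Learning With Skipped Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Yakimenka, Weng, Lin, Rosnes, and Kliewer for noisy subgradient descent on a ring with skipped stragglers. It asserts a last-iterate rate of $O(\log(h_{\max})/\sqrt{h_{\max}})$ and an explicit finite-time inequality. We prove the rate in full generality by one elementary argument, which covers fixed and randomized rings and uses no Markov chain theory. The argument also settles the case of a fixed ring without skipping, which was left open. The finite-time inequality cannot be proved as stated: we give counterexamples for both rings. We prove a corrected inequality for all learning rates, and the original one on a range of learning rates whose dependence on the number of nodes is nearly optimal for the fixed ring.

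## I. Introduction

In token-based decentralized learning, a model travels from node to node, and each node applies a noisy subgradient step using its own data. Yakimenka *et al.* [1] studied a version in which the token moves around a ring and passes over any node that misses a deadline. Their main convergence result, [1, Thm. 1], bounds the expected error of the final token. Its proof treats the updating nodes as a Markov chain and diagonalizes a circulant matrix. It then carries a bias term through the analysis of Shamir and Zhang [2] and invokes asymptotics for inverse binomial moments.

The closest other results are the last-iterate bounds of Liu and Zhou [3], [4] for shuffling methods, a line of work based on the technique of Zamani and Glineur [5]. Their rates for cyclic and shuffled orders concern exact subgradients with no skipping. In that setting, [4] obtains a better dependence on the number of nodes for random orders than we do. The logarithm in the rate is already unavoidable for ordinary stochastic subgradient descent with these step sizes [6].

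In this work, we count rounds instead of individual updates. *Given its size, the set of nodes that respond in a round is a uniformly random subset.* A whole round is therefore exactly unbiased at its starting point, in whatever order the nodes are visited, and no mixing estimate is needed. Our contributions are the following.

- We give one short, self-contained proof of the rate for both rings and every skipping probability $0\le p<1$ (Theorem 1).
- We recover the exact inequality of [1, Thm. 1] for learning rate parameters up to an explicit threshold, and for all of them under independent sampling (Corollary 1).
- We show that, without some such restriction, that inequality is false for both rings (Theorem 2).

Two devices in the proof are classical. Freezing the iterate during a cycle comes from Nedić and Bertsekas [7], and comparing successive suffix averages comes from [2]. Our first counterexample groups opposite gradients, as in lower bounds for cyclic methods [8]. The second adapts the construction of Koren *et al.* [9], in which the iterate records past samples. The privacy theorems of [1] are separate results and are not considered here.

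## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean, $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$, logarithms are natural, and $(x)_+\triangleq\max(x,0)$.

### B. Definitions and Assumptions

Each node $v$ in $\mathcal V=\{v_1,\dots,v_n\}$ holds a loss function $f_v$. The following are the conditions used in the convergence proof of [1].

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is closed and convex, has diameter $D$, and contains the initial point $0$. Each $f_v$ is convex and $k$-Lipschitz on $\mathcal W$, and the subgradients $\nabla f_v$ used by the algorithm have norm at most $k$.

## III. Empirical Risk Minimization

The goal is to minimize $f\triangleq\frac1n\sum_v f_v$ over $\mathcal W$. Let $\tau^*$ be a minimizer.

### A. Skipping Scheme

The token makes $h_{\max}$ hops, where $n$ divides $h_{\max}$ as in [1]. In each *round* of $n$ hops it visits every node once. The order is $v_1,\dots,v_n$ for `Skip-Ring` and a fresh uniform permutation for `Skip-Rand-Ring`. At each visit, the node is skipped with probability $p$, independently of everything else. Otherwise it *responds* by updating the token.

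Let $V_i$ be the node that makes the $i$-th update. Starting from $\tau_0=0$,

$$
\tau_i=\Pi_{\mathcal W}\bigl(\tau_{i-1}-\eta_i(\nabla f_{V_i}(\tau_{i-1})+N_i)\bigr),\qquad \eta_i=\frac{\zeta}{\sqrt i},
$$

where the $N_i\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other, of the orders, and of the skips. The output is $\tau_H$, where $H\sim\mathrm{Bin}(h_{\max},1-p)$ is the number of updates. We write $G\triangleq\sqrt{k^2+d\sigma^2}$.

## IV. Convergence Analysis

The claim of [1, Thm. 1] is that, for every $\zeta>0$, the expected error is $O(\log(h_{\max})/\sqrt{h_{\max}})$ and satisfies

$$
\mathbb E[f(\tau_H)-f(\tau^*)]\le\sum_{h=0}^{h_{\max}}\binom{h_{\max}}h(1-p)^hp^{h_{\max}-h}e_h. \tag{1}
$$

Here $e_0\triangleq Dk$ and, for $h>0$,

$$
e_h\triangleq\Bigl(\frac{D^2}{\zeta}+\zeta G^2\Bigr)\frac{2+\log(h+1)}{\sqrt{h+1}}+Dk\sqrt n\,b_h,
$$

$$
b_h\triangleq\frac1{h+1}\sum_{i=1}^{h+1}\lambda^i+\sum_{j=1}^h\frac1{j(j+1)}\sum_{i=h+1-j}^{h+1}\lambda^i .
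$$

For `Skip-Ring`, $0<p<1$ is required and $\lambda=(1-p)/\sqrt{1+p^2-2p\cos(2\pi/n)}$. For `Skip-Rand-Ring`, $0\le p<1$ and $\lambda=0$.

Our main result gives the rate together with a corrected finite-time bound.

**Theorem 1.** *Under Assumption 1, let $\zeta>0$, $0\le p<1$, and*

$$
K\triangleq\frac{D^2}{2\zeta}+\zeta G^2+2\zeta(n-1)kG .
$$

*For both schemes and every possible value $h$ of $H$,*

$$
\mathbb E[f(\tau_H)-f(\tau^*)\mid H=h]\le K\,\frac{2+\log(h+1)}{\sqrt{h+n}}. \tag{2}
$$

*Consequently,*

$$
\mathbb E[f(\tau_H)-f(\tau^*)]\le K\,\frac{2+\log(h_{\max}+1)}{\sqrt{(1-p)(h_{\max}+1)}}=O\!\left(\frac{\log h_{\max}}{\sqrt{h_{\max}}}\right). \tag{3}
$$

*Proof:* See Appendix A. ∎

**Corollary 1.** *Under Assumption 1, inequality (1) holds exactly as stated in each of the following cases.*

1. *Either scheme is used, and $4(n-1)kG\zeta^2\le D^2$.*
2. *The parameter $\zeta>0$ is arbitrary, and the ring is replaced by independent sampling. That is, given $H$, the nodes $V_i$ are independent of each other and of the noise, and the law of $V_i$ is within $\sqrt n\,\lambda^i$ of uniform in $\ell_1$-distance.*

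*Proof:* See Appendix B. ∎

The first case includes the value $\zeta^2=D^2/(2G^2+4(n-1)kG)$ that minimizes $K$. The second, with $\lambda=0$, includes the uniform random walk of [1, Rem. 1]. The next theorem shows that a restriction is necessary.

**Theorem 2.** *Inequality (1) is false in general for both schemes.*

1. *For `Skip-Ring`, fix any $0<p<1$ and $\sigma\ge0$, and let $d=D=k=1$. There is a constant $C$ with the following property. For every large $n$ divisible by $3$, there are linear losses for which (1) fails at $h_{\max}=n^{10}$ whenever*
$$
C\sqrt{\log(n)/n}\le\zeta\le 1/(2G^2).
$$
2. *For `Skip-Rand-Ring`, let $p=0$, $\zeta=1$, and $h_{\max}=n$. For every large even $n$, there is an instance with $\sigma>0$ whose expected error exceeds $1/3$, while the right-hand side of (1) is $O(\log^2(n)/\sqrt n)$.*

*Proof:* See Appendix C. ∎

**Remark 1.** In the setting of part 1, Corollary 1 proves (1) for $\zeta$ up to order $1/\sqrt n$. This range is therefore optimal up to a factor $O(\sqrt{\log n})$.

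**Remark 2.** The gap in [1, App. A] is the step that bounds the bias of $\nabla f_{V_i}(\tau_{i-1})$ using the *marginal* law of $V_i$. On either ring, $V_i$ and $\tau_{i-1}$ are dependent, so the conditional law is needed, and that law need not approach the uniform one.

## V. Conclusion and Future Work

Conditioning on the number of responses in each round reduces the convergence analysis of the skipping scheme to a telescoping sum. The rate stated in [1] is correct, but for large learning rate parameters its constant must be changed. It would be interesting to know whether the better dependence on $n$ in [4] extends to `Skip-Rand-Ring` with noise and skipping.

## Appendix A: Proof of Theorem 1

### A. Notation

Condition on the visiting orders and on the number of responses in each round, and let $h$ be the total number of responses. The responding sets are then independent, and each is uniform among the subsets of $\mathcal V$ of its size. It suffices to prove (2) under this conditioning.

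Discard the empty rounds. For the analysis only, append one round in which all $n$ nodes respond. Number the rounds $0,\dots,R$. Round $r$ consists of the updates

$$
I_r=\{s_r+1,\dots,s_{r+1}\},\qquad 0=s_0<\dots<s_R=h,\quad s_{R+1}=M\triangleq h+n .
$$

It has size $m_r\le n$ and starts at $y_r\triangleq\tau_{s_r}$. All indices and step sizes are now deterministic, and the output is $y_R$.

### B. Main Part of the Proof

*One update.* Let $i\in I_r$, and let $z$ be $\tau^*$ or one of $y_0,\dots,y_r$. The noise $N_i$ is centered and independent of $(\tau_{i-1},V_i,z)$. Since projection is nonexpansive and $f_{V_i}$ is convex, expanding the square gives

$$
\mathbb E\|\tau_i-z\|^2\le\mathbb E\|\tau_{i-1}-z\|^2-2\eta_i\,\mathbb E[f_{V_i}(\tau_{i-1})-f_{V_i}(z)]+\eta_i^2G^2. \tag{4}
$$

Put $\Psi_i\triangleq\frac{\sqrt i}{2\zeta}\mathbb E\|\tau_i-z\|^2$ and $\delta_i\triangleq\sqrt i-\sqrt{i-1}$. Divide (4) by $2\eta_i$, and use $\eta_i\le2\zeta\delta_i$ and $\|\tau_{i-1}-z\|\le D$, to get

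$$
\mathbb E[f_{V_i}(\tau_{i-1})-f_{V_i}(z)]\le\Psi_{i-1}-\Psi_i+\Bigl(\frac{D^2}{2\zeta}+\zeta G^2\Bigr)\delta_i. \tag{5}
$$

*One round.* Update $i$ moves the token by at most $\eta_iG\le2\zeta G\delta_i$ in expectation, and it precedes at most $n-1$ updates of its round. Hence

$$
\sum_{i\in I_r}\mathbb E[f_{V_i}(y_r)-f_{V_i}(\tau_{i-1})]\le2\zeta(n-1)kG\sum_{i\in I_r}\delta_i .
$$

Add to this the inequalities (5) for $i\in I_r$. The left-hand side becomes $\mathbb E\sum_{i\in I_r}[f_{V_i}(y_r)-f_{V_i}(z)]$. The set $\{V_i:i\in I_r\}$ is independent of $(y_r,z)$ and contains each node with probability $m_r/n$. Therefore

$$
m_r\,\mathbb E[f(y_r)-f(z)]\le\Psi_{s_r}-\Psi_{s_{r+1}}+K\bigl(\sqrt{s_{r+1}}-\sqrt{s_r}\bigr). \tag{6}
$$

*The last iterate.* Define

$$
a_r\triangleq\mathbb Ef(y_r),\qquad L_r\triangleq M-s_r,\qquad A_r\triangleq\frac1{L_r}\sum_{j=r}^Rm_ja_j .
$$

Sum (6) over all rounds with $z=\tau^*$, and separately over rounds $r,\dots,R$ with $z=y_r$. In both sums the initial $\Psi$ is zero. Since $\sqrt M-\sqrt{s_r}\le L_r/\sqrt M$, we obtain

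$$
A_0-f(\tau^*)\le\frac K{\sqrt M},\qquad A_r-a_r\le\frac K{\sqrt M}. \tag{7}
$$

The identity $L_rA_r=m_ra_r+L_{r+1}A_{r+1}$ rearranges to $A_{r+1}-A_r=\frac{m_r}{L_{r+1}}(A_r-a_r)$. As $A_R=a_R$, it follows that

$$
a_R=A_0+\sum_{r<R}\frac{m_r}{L_{r+1}}(A_r-a_r). \tag{8}
$$

For $i\in I_r$ we have $s_{r+1}\le i+n-1$, that is, $L_{r+1}\ge h+1-i$. Thus

$$
\sum_{r<R}\frac{m_r}{L_{r+1}}\le\sum_{i=1}^h\frac1{h+1-i}\le1+\log(h+1).
$$

Substituting (7) into (8) now proves (2).

Finally, remove the conditioning. The identity $\frac1{h+1}\binom{h_{\max}}h=\frac1{h_{\max}+1}\binom{h_{\max}+1}{h+1}$ gives

$$
\Bigl(\mathbb E\frac1{\sqrt{H+1}}\Bigr)^2\le\mathbb E\frac1{H+1}\le\frac1{(1-p)(h_{\max}+1)}, \tag{9}
$$

and (3) follows from (2) and $H\le h_{\max}$. ∎

## Appendix B: Proof of Corollary 1

If $H=0$, the error is at most $Dk=e_0$. It remains to bound the conditional error by $e_h$ when $H=h>0$.

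In case 1, $K\le D^2/\zeta+\zeta G^2$, so the bound (2) is at most $e_h$.

In case 2, follow Appendix A with each update as its own round, and let the appended round be one update by an independent uniform node. Then $R=h$, $M=h+1$, $m_r=1$, and $L_r=h+1-r$. By independence, replacing $f_{V_i}$ with $f$ in (5) costs at most $Dk\sqrt n\,\lambda^i$. Hence (7) holds with $K$ replaced by $D^2/(2\zeta)+\zeta G^2$ and with the extra term

$$
\frac{Dk\sqrt n}{L_r}\sum_{i=r+1}^{h+1}\lambda^i,
$$

where $r=0$ in the first inequality. On substituting into (8) and setting $j=h-r$, the extra terms add up to exactly $Dk\sqrt n\,b_h$. ∎

## Appendix C: Proof of Theorem 2

### A. The Fixed Ring

Let $\mathcal W=[0,1]$ and $T\triangleq h_{\max}=n^{10}$. Give the first $2n/3$ nodes the loss $\tau$ and the last $n/3$ nodes the loss $-\tau$. Then $f(\tau)=\tau/3$ and $\tau^*=0$. Implied constants below depend only on $p$ and $\sigma$.

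*The left-hand side of (1).* Condition on all skips. Let $B$ be the number of responses from the last $n/3$ nodes in the final round, and put $u_i\triangleq\mathbb E(1-\tau_i)^2\le1$. Inequality (4) holds for any fixed $z\in\mathcal W$, and we apply it with $z=1$ to the last $B$ updates. Since $1-\tau\ge(1-\tau)^2$ and $\eta_iG^2\le1$, it gives

$$
u_i-\tfrac12\le(1-2\eta_i)\bigl(u_{i-1}-\tfrac12\bigr).
$$

Here $\zeta/\sqrt T\le\eta_i\le1/2$. With $x\triangleq2\zeta B/\sqrt T\le1$, we get $u_H\le\frac12+\frac12\mathrm e^{-x}$, and hence

$$
2\,\mathbb E\tau_H\ge1-u_H\ge\tfrac12(1-\mathrm e^{-x})\ge x/4 .
$$

Averaging over the skips, with $\mathbb EB=(1-p)n/3$, yields

$$
\mathbb E[f(\tau_H)-f(\tau^*)]\ge\frac{(1-p)\zeta n}{36\sqrt T}. \tag{10}
$$

*The right-hand side of (1).* After exchanging the sums in $b_h$, the coefficient of $\lambda^i$ is

$$
\frac1{\max(1,h+1-i)}\le\frac{i+1}{h+1}.
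$$

Thus $b_h\le(1-\lambda)^{-2}/(h+1)$. Also $\lambda^{-2}=1+4p\sin^2(\pi/n)/(1-p)^2$, so $1-\lambda=\Theta(n^{-2})$. By (9) and $\zeta\le1/(2G^2)$, the right-hand side of (1) is

$$
O\Bigl(\frac{\log T}{\zeta\sqrt T}+\frac{n^{9/2}}T\Bigr)=O\Bigl(\frac{\log n}{\zeta\sqrt T}\Bigr).
$$

This is smaller than (10) when $\zeta^2\ge C^2\log(n)/n$ and $C$ is large enough. ∎

### B. The Randomized Ring

Write $\tau=(u,x)$, with one coordinate $u_w$ for each node $w$ and one coordinate $x_A$ for each subset $A\subseteq\mathcal V$. Let $\mathcal W$ be the ball of radius $2\sqrt{1+\log n}$ about the origin. Define the convex, $4$-Lipschitz losses

$$
f_v(u,x)=-u_v+\max_{A\subseteq\mathcal V}\Bigl\{\frac1{n^2}\sum_{w\in A}\Bigl(u_w-\frac1n\Bigr)-x_A\Bigr\}+\Bigl(\sqrt{\textstyle\sum_{A\ni v}x_A^2}-\frac1n\Bigr)_+ .
$$

*The noiseless trajectory.* First take $\sigma=0$ and $n>4$. Fix any visiting order, and let $S_i\triangleq\{V_1,\dots,V_i\}$, with $S_0=\emptyset$. We claim that after $i\le n$ updates,

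$$
x_{S_{j-1}}=\frac1{\sqrt j},\qquad\frac1{\sqrt j}-\frac{i-j}{n^2}\le u_{V_j}\le\frac1{\sqrt j}\qquad(1\le j\le i), \tag{11}
$$

and all other coordinates are zero.

This is clear for $i=0$. Suppose it holds for some $i<n$. Then $u_w>1/n$ on $S_i$ and $u_w=0$ elsewhere. Also $x\ge0$ and $x_{S_i}=0$. The maximum in the loss is therefore attained only at $A=S_i$.

The node $V_{i+1}$ lies in none of $S_0,\dots,S_{i-1}$, so the last term of its loss vanishes near $\tau_i$. Thus $f_{V_{i+1}}$ is affine near $\tau_i$. Its gradient step adds $\eta_{i+1}$ to $u_{V_{i+1}}$ and to $x_{S_i}$, and subtracts $\eta_{i+1}/n^2\le1/n^2$ from $u_w$ for each $w\in S_i$. The new point has squared norm at most $2(1+\log n)$, so the projection is inactive. This proves (11).

*The error.* At $\tau_n$, the first term of the loss averages to at least $-2/\sqrt n$. The second is nonnegative, as the choice $A=\mathcal V$ shows. For $v=V_j$ with $j\le n/2$,

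$$
\sum_{A\ni v}x_A^2=\sum_{t=j+1}^n\frac1t\ge\frac12 .
$$

Since $f(\tau^*)\le f(0)=0$, for large even $n$ we obtain

$$
f(\tau_n)-f(\tau^*)\ge\frac12\Bigl(\frac1{\sqrt2}-\frac1n\Bigr)-\frac2{\sqrt n}>\frac13 .
$$

*Adding noise.* Write $N_i=\sigma Z_i$ with $Z_i$ standard Gaussian. Each loss is affine near the noiseless iterate at which it is queried. So for every order and every realization of the $Z_i$, the trajectory converges to the noiseless one as $\sigma\to0$. By bounded convergence, the expected error exceeds $1/3$ for all sufficiently small $\sigma>0$. Such values are allowed in [1], where $\sigma$ is inversely proportional to an arbitrary parameter $\varepsilon>0$.

Choose such a $\sigma$ with $d\sigma^2\le1$. Then $G^2\le17$, $D^2=16(1+\log n)$, and $\lambda=0$. The right-hand side of (1) is therefore $e_n=O(\log^2(n)/\sqrt n)$. ∎

## References

[1] Y. Yakimenka, C.-W. Weng, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Straggler-resilient differentially-private decentralized learning," *IEEE J. Sel. Areas Inf. Theory*, 2024, arXiv:2212.03080.

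[2] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[3] Z. Liu and Z. Zhou, "On the last-iterate convergence of shuffling gradient methods," in *Proc. ICML*, 2024, arXiv:2403.07723.

[4] Z. Liu and Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization," in *Proc. ICML*, 2025, arXiv:2505.23056.

[5] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," 2023, arXiv:2307.11134.

[6] G. Beretta, T. Cesari, and R. Colomboni, "The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one," 2026, arXiv:2610.30143.

[7] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, pp. 109–138, 2001.

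[8] I. Safran and O. Shamir, "How good is SGD with random shuffling?" in *Proc. COLT*, 2020.

[9] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *Proc. NeurIPS*, 2022, arXiv:2202.13361.
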